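# Erasures as Noise: A Short Proof for Online Kernel Learning from Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cesa-Bianchi, Shalev-Shwartz and Shamir showed that kernel predictors can be learned online with $O(\sqrt T)$ regret from instances corrupted by unknown zero-mean noise, using a constant expected number of noisy copies per instance. We give a short proof of their main theorem, for every dot-product kernel and every analytic convex loss. A noisy copy that is randomly erased, and rescaled when it survives, is again an unbiased noisy copy. When such copies are substituted into a power series, the series stops by itself. One elementary lemma then handles both the kernel and the loss. The proof keeps the original number of queries, improves the regret constant, and lowers the running time from cubic to quadratic in $T$. The same lemma covers Gaussian kernels, where we show that the originally stated constant needs a correction.

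## 1 Introduction

Suppose a learner sees each training instance only through noisy measurements, but is judged on the clean instance. If the loss or the kernel is nonlinear, a gradient computed from a measurement is biased, and the bias depends on the unknown noise law. Cesa-Bianchi, Shalev-Shwartz and Shamir [4] removed this bias by taking a random number of measurements.

Their proof draws one term of a power series at random and divides it by the probability of drawing it. It builds three such estimators: one for the derivative of the loss, one for dot-product features, and one for Gaussian features. Each needs its own calculation of the mean and the second moment, averaged over the random degree.

We keep their outer algorithm and replace the estimators. Our estimators use the whole series, evaluated at copies that have been randomly erased. Erasure preserves the mean and multiplies the second moment by a fixed number, so it can be treated as part of the noise. The random sample size then plays no role in any moment calculation, and all three calculations reduce to the fact that means and second moments multiply over fresh samples.

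This proves Theorem 1 of [4] in full, with better bounds. For Gaussian kernels it gives Theorem 2 of [4] with a different constant. Some change is unavoidable, since we show that no learner attains the stated bound for all parameter values. The impossibility result of [4] for a single noisy copy is a separate matter, which we do not treat.

After discussing related work, we fix the setting in Sec. 2 and prove the lemma in Sec. 3. Sec. 4 states the algorithm and the results, Sec. 5 contains the proofs, and Sec. 6 lists two questions. The appendices contain two side results that the main proof does not use.

### 1.1 Related Work

The closest work is [4], which has an expanded journal version [5]. We know of no proof of these results other than theirs. Theorem numbers, and our comments on the Gaussian constant, refer to the arXiv version of [4]. From that paper we take the model, the feature space, and the plan of multiplying separate estimates of the loss derivative and the feature vector. Its single-term estimator goes back to Singh [12]. The analysis of online gradient descent is due to Zinkevich [13], and its use with unbiased gradients is standard [7].

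The scalar estimator in Lemma 1(ii) is also known. It is the *Russian roulette*, or *sum*, estimator [9, 10, 11], applied to Taylor series in [1, 2, 6]. The erasure step is inverse-probability weighting [8]. Our contribution is to absorb the roulette into the noise model and to run it on tensor powers, so that one short argument replaces the separate estimator analyses of [4].

## 2 Setting

An adversary chooses examples $(x_t,y_t)\in\mathbb R^d\times\{-1,+1\}$ for $t=1,\dots,T$. In round $t$ the learner commits to a predictor $w_t$, sees $y_t$, and may query an oracle $A_t$. Conditionally on everything preceding a query, its answer $X$ satisfies
$$\mathbb E X=x_t,\qquad \mathbb E\|X\|^2\le B_{\tilde x}.$$
The noise law is unknown and may change between queries. Independent noisy copies are a special case.

As in [4, Sec. 5.2], a *dot-product kernel* is $k(x,x')=Q(\langle x,x'\rangle)$, where $Q(a)=\sum_{n\ge0}\beta_na^n$ and all $\beta_n\ge 0$. Its feature map is $\Psi=\Psi_Q$, where
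$$\Psi_Q(x)=\big(\sqrt{\beta_n}\,x^{\otimes n}\big)_{n\ge0}\ \in\ \mathcal H=\bigoplus_{n\ge0}(\mathbb R^d)^{\otimes n}.$$
The only property of tensor products we need, besides bilinearity, is $\langle u\otimes v,u'\otimes v'\rangle=\langle u,u'\rangle\langle v,v'\rangle$. Empty products equal $1$.

The *Gaussian kernel* $e^{-\|x-x'\|^2/\sigma^2}$ has the feature map
$$\Psi(x)=e^{-\|x\|^2/\sigma^2}\,\Psi_Q(x),\qquad Q(a)=e^{2a/\sigma^2}.\tag{1}$$

Let $\mathcal W=\{w\in\mathcal H:\|w\|^2\le B_w\}$. The functions $x\mapsto\langle w,\Psi(x)\rangle$ with $w\in\mathcal W$ form exactly the ball of squared radius $B_w$ in the reproducing kernel Hilbert space.

The loss $\ell$ is convex, with $\ell'(a)=\sum_n\gamma_na^n$ on its domain. For a power series $f$, we write $f_+$ for the series whose coefficients are the absolute values of those of $f$. With $L_t(w)=\ell(y_t\langle w,\Psi(x_t)\rangle)$, the regret is
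$$R_T=\mathbb E\Big[\sum_{t=1}^TL_t(w_t)-\min_{w\in\mathcal W}\sum_{t=1}^TL_t(w)\Big].$$
The clean examples are arbitrary, but do not depend on the randomness of the run. This is also the case covered by the proof in [4], which fixes the comparator before taking expectations. Appendix A treats adaptively chosen examples.

Arithmetic operations, coin flips and access to a coefficient $\beta_n$ or $\gamma_n$ take unit time. The values of $Q$ and $\ell'_+$ in our bounds are assumed finite and nonzero, so that the learning rates are defined.

## 3 Techniques

### 3.1 Samplers, Products and Erasures

Let $v$ be a vector in a Hilbert space. A **$(v,b,c)$-sampler** is a randomized procedure with the following property. Conditionally on everything preceding a call, the call returns $V$ with $\mathbb EV=v$ and $\mathbb E\|V\|^2\le b$, and makes $c$ oracle queries in expectation. For example, $A_t$ is an $(x_t,B_{\tilde x},1)$-sampler. We combine samplers in two ways.

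**Product.** Call a $(u,a,c)$-sampler and then a $(v,b,c')$-sampler, obtaining $U$ and $V$. Returning $U\otimes V$ gives a $(u\otimes v,\ ab,\ c+c')$-sampler. Indeed, given the first call, $U\otimes V$ has mean $U\otimes v$ and second moment at most $b\|U\|^2$. When a factor is scalar, $\otimes$ is ordinary multiplication.

**Erasure.** Fix $p>1$. With probability $1/p$, call a $(v,b,c)$-sampler and return $p$ times its output. Otherwise return $0$ without calling it. This *erased version* has mean $v$ and second moment at most $pb$.

### 3.2 Unbiased Estimators for Power Series

To estimate a power series at $v$, we replace its $n$-th power by a product of $n$ erased samples.

**Lemma 1.** *Let $V_1,V_2,\dots$ be successive outputs of the erased version of a $(v,b,c)$-sampler. Both expressions below are determined once the first erasure occurs, and we stop sampling there.*

*(i) If $v\in\mathbb R^d$ and $Q(pb)<\infty$, then returning $\big(\sqrt{\beta_n}\,V_1\otimes\cdots\otimes V_n\big)_{n\ge0}$ gives a $\big(\Psi_Q(v),\ Q(pb),\ \frac{c}{p-1}\big)$-sampler.*

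*(ii) If $v\in\mathbb R$, $f(a)=\sum_n f_na^n$ and $f_+(\sqrt{pb})<\infty$, then returning $\sum_{n\ge0}f_nV_1\cdots V_n$ gives an $\big(f(v),\ f_+(\sqrt{pb})^2,\ \frac{c}{p-1}\big)$-sampler.*

**Proof.** Every product containing an erased sample vanishes, so stopping does not change the output. The original sampler is called an $n$-th time with probability $p^{-n}$. Hence the expected number of queries is $c\sum_{n\ge1}p^{-n}=c/(p-1)$.

By the product rule, $V_1\otimes\cdots\otimes V_n$ has mean $v^{\otimes n}$ and second moment at most $(pb)^n$. In (i) the terms lie in orthogonal subspaces, so the second moment is at most $\sum_n\beta_n(pb)^n=Q(pb)$. In (ii) the triangle inequality bounds the $L^2$ norm by $\sum_n|f_n|(pb)^{n/2}=f_+(\sqrt{pb})$. Both series therefore converge in $L^2$, and their means can be taken term by term. ∎

## 4 Main Results

### 4.1 Algorithm

The outer loop is Algorithm 1 of [4]. Here $\Pi$ is the projection onto $\mathcal W$, which rescales a vector outside $\mathcal W$ to norm $\sqrt{B_w}$.

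> **Algorithm 1.** Set $w_1=0$. For $t=1,\dots,T$:
>
> 1. Let $\Phi_t$ be the output of `Map_Estimate`.
> 2. Let $g_t$ be the output of `Grad_Length_Estimate`.
> 3. Let $w_{t+1}=\Pi\big(w_t-\frac{\eta}{\sqrt T}\,g_t\Phi_t\big)$.

For dot-product kernels, our two subroutines are the two parts of Lemma 1. Each uses fresh flips of a coin that shows heads with probability $1/p$.

> **`Map_Estimate`.** While the coin shows heads, query $A_t$ and append $p$ times the answer to a list. Return the list $(V_1,\dots,V_m)$. It represents $\Phi=\big(\sqrt{\beta_n}\,V_1\otimes\cdots\otimes V_n\big)_{0\le n\le m}\in\mathcal H$.

> **`Grad_Length_Estimate`.** While the coin shows heads, obtain a fresh $\Phi$ from `Map_Estimate` and append $p\,y_t\langle w_t,\Phi\rangle$ to a list. If the final list is $(Z_1,\dots,Z_m)$, return $y_t\sum_{n=0}^m\gamma_nZ_1\cdots Z_n$.

Tensors are never formed. We store $w_t$ as $\sum_{i<t}\alpha_i\Phi_i$ and compute inner products (the subroutine `Prod` of [4]) from the lists:
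$$\langle\Phi,\Phi'\rangle=\sum_{n=0}^{\min(m,m')}\beta_n\prod_{j=1}^n\langle V_j,V'_j\rangle.\tag{2}$$
The same formula evaluates the predictor at a clean point $x$, since $\Psi_Q(x)$ is represented by the infinite list $(x,x,\dots)$.

**Theorem 1.** *Let $k$ be a dot-product kernel, and let $B_w>0$ and $p>1$. Put $M=Q(pB_{\tilde x})$ and take any*
$$G\ \ge\ \sqrt M\;\ell'_+\big(\sqrt{pB_wM}\big).$$
*Then Algorithm 1 has the following properties.*

- *It makes $\frac p{(p-1)^2}$ queries to each oracle in expectation.*
- *Its expected running time is $O\big(T^2\big(1+\frac{dp}{(p-1)^2}\big)\big)$.*
- *With $\eta=\sqrt{B_w}/G$, its regret satisfies $R_T\le G\sqrt{B_wT}$.*

*In particular, for every $u\ge\frac p{p-1}B_wM$,*
$$\eta=\frac{B_w}{\sqrt u\;\ell'_+\big(\sqrt{(p-1)u}\big)}\qquad\text{gives}\qquad R_T\le\ell'_+\big(\sqrt{(p-1)u}\big)\sqrt{uT}.\tag{3}$$

Theorem 1 of [4] is the case $u=\big(\frac p{p-1}\big)^2B_wM$, with $T^3$ in place of $T^2$ in the running time.

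**Theorem 2.** *For the Gaussian kernel, the subroutines can be implemented so that all conclusions of Theorem 1 hold with*
$$M=\exp\big(2(p+\sqrt p)B_{\tilde x}/\sigma^2\big),$$
*except that the expected number of queries to each oracle is $\frac{3p}{(p-1)^2}$.*

### 4.2 The Gaussian Constant Needs a Correction

Theorem 2 of [4] asserts (3), with the same number of queries as our Theorem 2, for $u$ equal to
$$u_0=B_w\Big(\frac p{p-1}\Big)^3\exp\Big(\frac{\sqrt p\,B_{\tilde x}+2p\sqrt{B_{\tilde x}}}{\sigma^2}\Big).$$
When $B_{\tilde x}\le4/9$, this follows from our Theorem 2, because then $(2p+\sqrt p)B_{\tilde x}\le 3pB_{\tilde x}\le2p\sqrt{B_{\tilde x}}$.

However, $u_0$ changes when the data and $\sigma$ are rescaled together, although the learning problem does not. The cause is that the feature map in [4, App. B] uses the weights $(2/\sigma^2)^n/n!$ where their square roots are needed. No other proof can restore the bound in general.

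**Theorem 3.** *Let $d=1$, $\ell(a)=-a$, $B_w=1$, $p=B_{\tilde x}=8T$ and $\sigma^2=p^{3/2}$. Consider any learner with $w_t\in\mathcal W$ that makes at most $\frac{3p}{(p-1)^2}$ expected queries per round on every input. On some sequence of examples it has $R_T\ge T^{3/4}/4$, even with noiseless oracles.*

For these parameters $u_0\le(8e/7)^3<36$, so the bound stated in [4] would give $R_T\le6\sqrt T$. This fails for large $T$. Theorem 3 is proved in Appendix B.

## 5 Proofs

### 5.1 Proof of Theorem 1

**Gradient estimate and queries.** Condition on the history before the queries of round $t$. Write $a_t=y_t\langle w_t,\Psi(x_t)\rangle$, so that the gradient of $L_t$ at $w_t$ is $\nabla_t=y_t\ell'(a_t)\Psi(x_t)$. Starting from the oracle, we obtain the following samplers in turn.

| Output | Mean | Second moment at most | Expected queries | Reason |
|---|---|---|---|---|
| $\Phi$ | $\Psi(x_t)$ | $M$ | $\frac1{p-1}$ | Lemma 1(i) |
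| $y_t\langle w_t,\Phi\rangle$ | $a_t$ | $B_wM$ | $\frac1{p-1}$ | Cauchy–Schwarz |
| $g_t$ | $y_t\ell'(a_t)$ | $\ell'_+(\sqrt{pB_wM})^2$ | $\frac1{(p-1)^2}$ | Lemma 1(ii) |
| $g_t\Phi_t$ | $\nabla_t$ | $G^2$ | $\frac p{(p-1)^2}$ | product of rows 1 and 3 |

The last row gives the claimed number of queries.

**Regret.** Put $D_t=g_t\Phi_t$ and $\lambda=\eta/\sqrt T$. Projection does not increase the distance to any $w\in\mathcal W$, so
$$\|w_{t+1}-w\|^2\le\|w_t-w\|^2-2\lambda\langle D_t,w_t-w\rangle+\lambda^2\|D_t\|^2.$$
Summing over $t$ and using $w_1=0$ gives
$$\sum_{t=1}^T\langle D_t,w_t-w\rangle\le\frac{B_w}{2\lambda}+\frac\lambda2\sum_{t=1}^T\|D_t\|^2.\tag{4}$$
Let $w$ minimize $\sum_tL_t$ over $\mathcal W$. By convexity and the last row of the table,
$$R_T\le\mathbb E\sum_t\langle\nabla_t,w_t-w\rangle=\mathbb E\sum_t\langle D_t,w_t-w\rangle\le\frac{B_w}{2\lambda}+\frac{\lambda TG^2}2=G\sqrt{B_wT}.$$
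To obtain (3), take $G=\sqrt{u/B_w}\;\ell'_+\big(\sqrt{(p-1)u}\big)$. This choice is allowed because $u/B_w\ge M$, $(p-1)u\ge pB_wM$, and $\ell'_+$ is nondecreasing on $[0,\infty)$.

**Running time.** With a running product, (2) takes time $O(1+d\min(m,m'))$. We maintain the norm needed for projection through
$$\|w_t+\alpha\Phi_t\|^2=\|w_t\|^2+2\alpha\langle w_t,\Phi_t\rangle+\alpha^2\|\Phi_t\|^2.$$
Thus each list created in round $t$ enters at most $t$ inner products in that round. If the round creates $N$ lists and makes $q$ queries, it takes time $O(t(N+dq))$, including the rescaling of the $\alpha_i$. Since $\mathbb EN=1+\frac1{p-1}$ and $\mathbb Eq=\frac p{(p-1)^2}\ge\frac1{p-1}$, summing over $t$ proves the claim. ∎

### 5.2 Proof of Theorem 2

Only `Map_Estimate` changes. We estimate the two factors in (1) one after the other.

Let $X,X'$ be two successive oracle answers. By conditioning on $X$ and applying Cauchy–Schwarz, returning $-\langle X,X'\rangle/\sigma^2$ gives a $\big(-\|x_t\|^2/\sigma^2,\ B_{\tilde x}^2/\sigma^4,\ 2\big)$-sampler. Apply Lemma 1(ii) to it with $f=\exp$, and apply Lemma 1(i) to the oracle. The resulting samplers have parameters
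$$\Big(e^{-\|x_t\|^2/\sigma^2},\ e^{2\sqrt pB_{\tilde x}/\sigma^2},\ \tfrac2{p-1}\Big)\qquad\text{and}\qquad\Big(\Psi_Q(x_t),\ e^{2pB_{\tilde x}/\sigma^2},\ \tfrac1{p-1}\Big).$$
Their product is a $\big(\Psi(x_t),M,\frac3{p-1}\big)$-sampler, which we use as `Map_Estimate`. Its output is stored as a scalar and a list, and an inner product is (2) multiplied by the two scalars. The proof of Theorem 1 now applies with every query count tripled. ∎

## 6 Future Work

Lemma 1(ii) ignores cancellation between Taylor coefficients, so the regret depends on $\ell'_+$, which can be much larger than $|\ell'|$. It would be useful to know how much of this gap is forced when the number of queries has exponential tails. We also leave open the best dependence on $p$ and $B_{\tilde x}/\sigma^2$ for Gaussian kernels.

## References

[1] G. Bhanot and A. D. Kennedy. Bosonic lattice gauge theory with noise. *Physics Letters B*, 157(1):70–76, 1985.

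[2] J. Blanchet, N. Chen and P. W. Glynn. Unbiased Monte Carlo computation of smooth functions of expectations via Taylor expansions. *Winter Simulation Conference*, 360–367, 2015.

[3] N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6), 2005.

[4] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data with kernels. *COLT*, 2010. arXiv:1005.2296.

[5] N. Cesa-Bianchi, S. Shalev-Shwartz and O. Shamir. Online learning of noisy data. *IEEE Transactions on Information Theory*, 57(12), 2011.

[6] N. Chopin, F. R. Crucinio and S. S. Singh. Towards a turnkey approach to unbiased Monte Carlo estimation of smooth functions of expectations. arXiv:2403.20313, 2024.

[7] A. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. *SODA*, 2005.

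[8] D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47, 1952.

[9] A.-M. Lyne, M. Girolami, Y. Atchadé, H. Strathmann and D. Simpson. On Russian roulette estimates for Bayesian inference with doubly-intractable likelihoods. *Statistical Science*, 30(4):443–467, 2015.

[10] D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 17(4), 2011.

[11] C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63(5), 2015.

[12] R. Singh. Existence of unbiased estimates. *Sankhyā, Series A*, 26, 1964.

[13] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Adaptively Chosen Examples

Suppose $(x_t,y_t)$ may depend on the earlier rounds. The table in Sec. 5.1 still holds conditionally on the past and on $(x_t,y_t)$. Hence the bounds of Theorems 1 and 2 hold unchanged against each fixed $w\in\mathcal W$.

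Against the best $w$ in hindsight, which is now random, they hold with an extra factor of $2$. The errors $\xi_t=D_t-\nabla_t$ are martingale differences with $\mathbb E\|\xi_t\|^2\le G^2$. By convexity, for all $w\in\mathcal W$,
$$\sum_t\big(L_t(w_t)-L_t(w)\big)\le\sum_t\langle D_t,w_t-w\rangle-\sum_t\langle\xi_t,w_t\rangle+\sqrt{B_w}\,\Big\|\sum_t\xi_t\Big\|.$$
By (4), the first term is bounded uniformly in $w$ by a quantity of mean at most $G\sqrt{B_wT}$. The second has mean zero. The third has mean at most $G\sqrt{B_wT}$, since the $\xi_t$ are orthogonal in $L^2$. Thus $R_T\le2G\sqrt{B_wT}$.

## B Proof of Theorem 3

We use a two-point argument, in the spirit of lower bounds for label-efficient prediction [3]. Draw independent uniform signs $s,y_1,\dots,y_T$ in advance, and let $A_t$ return $x_t=sy_t\sqrt p$ exactly. Put $v=\frac12\big(\Psi(\sqrt p)-\Psi(-\sqrt p)\big)$. Since $p\ge8$ and $1-e^{-z}\ge z/2$ on $[0,\sqrt2]$,
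$$\|v\|^2=\tfrac12\big(1-e^{-4/\sqrt p}\big)\ge p^{-1/2}.$$

The label $y_t$ is independent of $(s,w_t)$, so $\mathbb E[y_t\Psi(x_t)\mid s,w_t]=sv$. Thus in round $t$ the comparator $sv/\|v\|$ has expected loss $-\|v\|$, and the learner has expected loss $-\mathbb E[s\langle w_t,v\rangle]$.

Let $E_t$ be the event that no query is made before round $t$. The expected total number of queries is at most
$$\frac{3pT}{(p-1)^2}=\frac38\Big(\frac p{p-1}\Big)^2\le\frac{24}{49},$$
so $\mathbb P(E_t)\ge\frac12$. Until its first query the learner sees only labels, so $w_t\mathbf 1_{E_t}$ is independent of $s$. Therefore
$$\mathbb E[s\langle w_t,v\rangle]=\mathbb E\big[s\langle w_t,v\rangle\mathbf 1_{E_t^c}\big]\le\|v\|/2.$$
The regret, averaged over the signs, is at least $T\|v\|/2\ge\frac T2(8T)^{-1/4}\ge T^{3/4}/4$. Some fixed choice of signs attains at least this average. ∎
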